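\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{How Far the Tail Index Determines the Tail\\ on Countable Alphabets\footnote{{\it MSC 2020 Subject Classifications.} Primary 60E05, 40E05; secondary 60C05, 44A60. {\it Keywords and phrases.} Distributions on alphabets, tail index, missing mass, Tauberian theorems, best constants.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tail index of a distribution $\{p_k\}$ on a countable alphabet is $t_n=n\sum_k p_k(1-p_k)^n$. Suppose that the tail indices of two distributions with infinite supports differ by $\bigO(n^{-\alpha})$, where $\alpha>0$. It is shown, with no regularity assumption, that after a shift of ranks the ordered probabilities agree asymptotically within the factor $\cot^2\frac{\pi\alpha}{4(\alpha+1)}$, and a pair attaining this factor is constructed. The best factor is also found under the restriction $t_n=\bigO(n^\rho)$, $0<\rho\le1$. No error bound that decays more slowly than every power guarantees a finite factor. A second threshold concerns the limiting difference between the expected numbers of distinct letters in two samples. For a non-decreasing sequence $w_n\ge\ln n$, agreement of the indices to $\bigO(e^{-w_n})$ forces this difference to be an integer if and only if $\sum_n(w_n/n)^2=\infty$.
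\end{abstract}

\section{Introduction and Summary.}

Let $\mathscr{P}_+$ be the class of distributions $P=\{p_k;k\ge1\}$ that give positive probability to every letter of a countably infinite alphabet. Labels play no role in what follows, so we always take $p_1\ge p_2\ge\cdots$. The probability that a new observation shows a letter absent from an $iid$ sample of size $n$, multiplied by $n$, is the tail index
\[
t_n(P)=n\sum_{k\ge1}p_k(1-p_k)^n .
\]
Zhang (2018) sorted distributions into domains of attraction by the behavior of this sequence. Domain 0, where $t_n\to0$, consists exactly of the distributions with finite support. A member of $\mathscr{P}_+$ is in Domain 1 if $t_n$ is bounded, and in Domain 2 if $t_n\to\infty$. That paper closes with the thesis that the asymptotics of $t_n$ characterize the tail of $P$. Our purpose is to find how far this thesis can be taken.

For $P=\{p_k\}$ and $Q=\{q_k\}$ put
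\[
\Delta_n=t_n(P)-t_n(Q).
\]
If $Q$ has finite support, the description of Domain 0 says that $\Delta_n\to0$ already forces $P$ to have the same (empty) tail as $Q$. When both supports are infinite, there are two natural things to ask of a small $\Delta_n$. The first is that the rare letters of $P$ and $Q$ can be paired so that partners have comparable probabilities. A shift of ranks must be allowed here, because splitting one letter in two changes $t_n$ by an exponentially small amount.

The second is that the two alphabets differ by a whole number of letters. To give this a meaning, let $\Phi_n(P)=\sum_k[1-(1-p_k)^n]$ be the expected number of distinct letters in the sample. Since $\Phi_1=1$ and $\Phi_{n+1}-\Phi_n=t_n/n$,
\begin{equation}\label{Dn}
D_n:=\Phi_n(P)-\Phi_n(Q)=\sum_{j=1}^{n-1}\frac{\Delta_j}{j}.
\end{equation}
For two finite alphabets, $D_n$ tends to the difference of their sizes.

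\begin{definition}
Let $P,Q\in\mathscr{P}_+$.
\begin{enumerate}
\item The distortion between $P$ and $Q$ is $d(P,Q)=\inf_{s\in\mathbb{Z}}d_s(P,Q)$, where
\[
d_s(P,Q)=\limsup_{k\to\infty}\,\max\left\{\frac{p_{k+s}}{q_k},\frac{q_k}{p_{k+s}}\right\}.
\]
\item The excess of $P$ over $Q$ is $\theta=\lim_{n\to\infty}D_n$, when this limit exists and is finite.
\end{enumerate}
\end{definition}

Nothing is lost in pairing letters by rank. If all but finitely many letters are paired in any way with ratios in $[1/R,R]$, then the $k$th largest paired probabilities also have their ratio in $[1/R,R]$, and so $d(P,Q)\le R$.

\begin{remark}
The exact values of the generalized Simpson's indices, of which $t_n/n$ is one, determine $P$ (Zhang and Zhou, 2010). Asymptotic values are known to determine the tail under regular variation: if $t_n(P)$ varies regularly with index in $(0,1)$ and $t_n(Q)\sim t_n(P)$, then $q_k\sim p_k$; see Karlin (1967) and Gnedin, Hansen and Pitman (2007). Tauberian remainder theorems (Korevaar, 2004, Chapter VII) refine such statements. From a power-like main term and a power-saving error, they recover a counting function up to a relative error of logarithmic order. For arbitrary distributions, Bogachev, Gnedin and Yakubovich (2008) and Barbour and Gnedin (2009) characterize boundedness of the Poissonized index through the ratios $p_{k+h}/p_k$. We know of no earlier bound on the distortion between two arbitrary tails, and of no earlier criterion for the excess to be an integer.
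\end{remark}

\begin{remark}
Several tools below are classical. Lemma \ref{smooth} uses the two-constants argument of potential theory. A close relative of its exponent appears in Brown and Grabovsky (2024), who find the exponent $(2/\pi)\arcsin(1/x)$ for extrapolating completely monotone functions, by duality in a half-plane with one slit. Testing against a polynomial that follows the sign changes of a function, as in Lemma \ref{lower}, is standard in moment problems; see Wu and Yang (2020) for related comparisons with a bounded number of atoms. Irregular distributions assembled from widely separated blocks occur in Karlin (1967) and Barbour and Gnedin (2009).
\end{remark}

For $\alpha>0$ and $0<\rho\le1$ let
\[
\kappa(\alpha,\rho)=\cot^2\frac{\pi\alpha}{4(\alpha+\rho)}.
\]
Our primary results, all for $P,Q\in\mathscr{P}_+$, are the following.
\begin{enumerate}
\item If $t_n(P)=\bigO(n^\rho)$ and $\Delta_n=\bigO(n^{-\alpha})$, then $d(P,Q)\le\kappa(\alpha,\rho)$ (Theorem \ref{upper}). Since $t_n\le n$, the case $\rho=1$ places no restriction on $P$.
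\item For every such $\alpha$ and $\rho$, equality holds for a pair in Domain 2 (Theorem \ref{sharp}). For instance, the worst distortion compatible with $\Delta_n=\bigO(1/n)$ is exactly $3+2\sqrt2$, and with $\Delta_n=\bigO(1/n^2)$ it is exactly $3$.
\item For a non-decreasing $w_n\ge\ln n$, the bound $\Delta_n=\bigO(e^{-w_n})$ forces an integer excess if and only if $\sum_n(w_n/n)^2=\infty$ (Theorems \ref{integer} and \ref{criterion}).
\end{enumerate}
Two secondary results describe the ends of the polynomial scale.
\begin{enumerate}
\item If $\Delta_n$ decays faster than every power of $n$, then $p_{k+s}/q_k\to1$ for some $s$. When $P$ is in Domain 1, any one power is enough (Corollary \ref{equiv}).
\item Every error bound that decays more slowly than all powers of $n$ is compatible with infinite distortion (Theorem \ref{sharp}).
\end{enumerate}

Section 2 proves the general bounds. Section 3 constructs the pairs which show that they cannot be improved. Section 4 comments on estimation.

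\section{Main Results.}

Let $N_P(x)=\#\{k;p_k>x\}$. Then $\int_0^1N_P(x)dx=1$ and $\Phi_n(P)=\int_0^1n(1-x)^{n-1}N_P(x)dx$. When the excess $\theta$ exists, the step function $\eta=N_P-N_Q-\theta$ therefore satisfies
\begin{align}
\int_0^1n(1-x)^{n-1}\eta(x)\,dx&=D_n-\theta,\label{mom}\\
\int_0^1n(1-x)^{n-1}|\eta(x)|\,dx&\le\Phi_n(P)+\Phi_n(Q)+|\theta|.\label{absmom}
\end{align}
A large distortion keeps $\eta$ on one side of zero over long intervals. We first give a test function that detects such an interval.

Write $\HH=\{z;\re z>0\}$. For $0<\beta<\pi/2$ put
\begin{equation}\label{ab}
a=\frac{1-\sin\beta}{\cos\beta},\qquad b=\frac{1+\sin\beta}{\cos\beta},\qquad J(z)=\frac{z+1/z}{a+b}.
\end{equation}
Here $ab=1$, and $J$ maps $\HH$ into $\HH$. We have $J(1)=\cos\beta\le J\le1$ on $[a,b]$, and $J(z)\in[1,\infty)$ exactly when $z\in(0,a]\cup[b,\infty)$. The ratio
\[
R(\beta):=b/a=\cot^2(\pi/4-\beta/2)
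\]
increases from $1$ to $\infty$, and
\begin{equation}\label{kappa}
\kappa(\alpha,\rho)=R\left(\frac{\pi\rho}{2(\alpha+\rho)}\right).
\end{equation}

\begin{lemma}\label{test}
For $K>0$, the function $\psi_K(z)=\cosh(K\arccos J(z))$ is holomorphic on $\HH$, and
\begin{enumerate}
\item $|\psi_K|\le e^{\pi K/2}$ on $\HH$;
\item $|\psi_K|\le1$ on $(0,a]\cup[b,\infty)$;
\item $\psi_K\ge1$ on $[a,b]$, and for each $\beta'\in(0,\beta)$ there is an interval around $1$, independent of $K$, on which $\psi_K\ge e^{\beta'K}/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The cosine maps the strip $|\re u|<\pi/2$ onto $\HH$ and identifies only $u$ with $-u$. Since $\cosh(Ku)$ is even, it is a holomorphic function of $\cos u$ on $\HH$. Part 1 follows from $|\cosh(Ku)|\le\cosh(K\re u)$. If $\cos u\ge1$, then $u$ is purely imaginary, which gives part 2. If $0<\cos u\le1$, then $u$ is real, and part 3 follows from $\arccos J(1)=\beta$ and continuity.
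\end{proof}

\begin{theorem}\label{upper}
Let $\alpha>0$ and $0<\rho\le1$. Suppose that $P,Q\in\mathscr{P}_+$ satisfy $t_n(P)=\bigO(n^\rho)$ and $\Delta_n=\bigO(n^{-\alpha})$. Then the excess $\theta$ exists, and
\[
d_s(P,Q)\le\kappa(\alpha,\rho)\qquad\text{for every integer $s$ with }|s-\theta|<1.
\]
\end{theorem}
\begin{proof}
By (\ref{Dn}), $\theta$ exists and $D_n-\theta=\bigO(n^{-\alpha})$. Also $\Phi_n(P)=\bigO(n^\rho)$, and hence $\Phi_n(Q)=\bigO(n^\rho)$. So (\ref{mom}) and (\ref{absmom}) give
\begin{equation}\label{two}
m_n:=\int_0^1(1-x)^n\eta\,dx=\bigO(n^{-\alpha-1}),\qquad \int_0^1(1-x)^n|\eta|\,dx=\bigO(n^{\rho-1}).
\end{equation}
Suppose that $d_s(P,Q)>R(\beta)$ for some $\beta\in(0,\pi/2)$. By (\ref{kappa}), it is enough to deduce that $\beta\le\pi\rho/(2(\alpha+\rho))$.

Let $\delta=1-|s-\theta|>0$. If $q_k<x<p_{k+s}$, then $N_P(x)\ge k+s$ and $N_Q(x)\le k-1$, so $\eta(x)\ge\delta$. Likewise $\eta(x)\le-\delta$ if $p_{k+s}<x<q_k$. Since $x/(2-x)\sim x/2$ as $x\to0$, there are arbitrarily small $\varepsilon>0$ such that $\eta$ has constant sign, and $|\eta|\ge\delta$, on
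\[
I_\varepsilon=\left\{x;\ a\varepsilon\le\frac{x}{2-x}\le b\varepsilon\right\}.
\]
Take such an $\varepsilon$ and let $L=\lceil1/\varepsilon\rceil$. Constants below do not depend on $\varepsilon$ or $K$.

For $|y|<1$ put
\[
z=\frac{1-y}{\varepsilon(1+y)}\in\HH,\qquad G(y)=\frac{\psi_K(z)}{1+z}=\sum_{j\ge0}c_jy^j .
\]
Summing a geometric series shows that the squares of the Taylor coefficients of
\[
\frac1{1+z}=\frac{\varepsilon(1+y)}{(1+\varepsilon)-(1-\varepsilon)y}
\]
add up to $\varepsilon/(1+\varepsilon)$. By Parseval's identity and part 1 of Lemma \ref{test}, $\sum_j|c_j|^2\le\varepsilon e^{\pi K}$. As $G$ is bounded, dominated convergence gives
\[
Z:=\int_0^1(1-x)^LG(1-x)\eta(x)\,dx=\lim_{r\uparrow1}\sum_{j\ge0}c_jr^jm_{L+j}.
\]
Hence, by the Cauchy--Schwarz inequality and (\ref{two}),
\[
|Z|\le\varepsilon^{1/2}e^{\pi K/2}\Big(\sum_{n\ge L}m_n^2\Big)^{1/2}=\bigO\big(\varepsilon^{1+\alpha}e^{\pi K/2}\big).
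\]

Now split the integral $Z$. For $y=1-x$, we have $x\in I_\varepsilon$ exactly when $z\in[a,b]$. Outside $I_\varepsilon$ we thus have $|G(1-x)|\le1$, and by (\ref{two}) this part contributes $\bigO(\varepsilon^{1-\rho})$. On $I_\varepsilon$ the integrand has constant sign, and $(1-x)^L/(1+z)$ is bounded below by a positive constant. For fixed $\beta'\in(0,\beta)$, part 3 of Lemma \ref{test} provides a subinterval of $I_\varepsilon$, with length of order $\varepsilon$, on which $\psi_K(z)\ge e^{\beta'K}/2$. The contribution of $I_\varepsilon$ therefore has modulus at least $c\,\varepsilon e^{\beta'K}$ for some $c>0$. Together these estimates give
\[
e^{\beta'K}=\bigO\big(\varepsilon^{\alpha}e^{\pi K/2}+\varepsilon^{-\rho}\big).
\]
Choose $K=(2/\pi)(\alpha+\rho)\ln(1/\varepsilon)$, so that the right side is $\bigO(\varepsilon^{-\rho})$. Letting $\varepsilon\to0$ yields $(2\beta'/\pi)(\alpha+\rho)\le\rho$. Finally let $\beta'\uparrow\beta$.
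\end{proof}

Since $\kappa(\alpha,\rho)\to1$ as $\alpha\to\infty$ or $\rho\to0$, we obtain the following.

\begin{corollary}\label{equiv}
For $P,Q\in\mathscr{P}_+$, each of the following conditions implies that $p_{k+s}/q_k\to1$ for every integer $s$ with $|s-\theta|<1$.
\begin{enumerate}
\item $\Delta_n=\bigO(n^{-\alpha})$ for every $\alpha>0$.
\item $\Delta_n=\bigO(n^{-\alpha})$ for some $\alpha>0$, and $t_n(P)=\bigO(n^\rho)$ for every $\rho>0$, as is the case in Domain 1.
\end{enumerate}
\end{corollary}

We turn to the excess. If $\theta$ is not an integer, then $\eta$ is bounded away from zero everywhere. Its moments can then be small only through cancellation, and each change of sign requires a letter.

\begin{lemma}\label{lower}
Suppose that $P,Q\in\mathscr{P}_+$ have an excess $\theta\notin\mathbb{Z}$, and let $N=N_P+N_Q$. For all sufficiently large integers $L$ and all integers $K\ge N(1/(2L))+\ln L$,
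\[
\sup_{n\ge KL}|D_n-\theta|\ge e^{-26K}.
\]
\end{lemma}
\begin{proof}
Let $\delta$ be the distance from $\theta$ to $\mathbb{Z}$. Substitute $y=(1-x)^L$ and write $\tilde\eta(y)=\eta(x)$, so that $|\tilde\eta|\ge\delta$. By (\ref{mom}), (\ref{absmom}) and $\Phi_L\le L\le e^K$,
\begin{equation}\label{ymom}
\int_0^1y^j\tilde\eta\,dy=\frac{D_{(j+1)L}-\theta}{j+1},\qquad\int_0^1|\tilde\eta|\,dy\le2e^K+|\theta|.
\end{equation}
If $y<1/2$, then $x>1/(2L)$, so $\tilde\eta$ changes sign at most $K$ times in $(0,1/2)$. Let $\Pi$ be the monic polynomial whose zeros are simple and lie at these sign changes, and put
\[
W(y)=y^K\,\Pi(y)\,(1-y)^{20K}.
\]
Then $W\tilde\eta$ does not change sign on $(0,1/2)$, and $|W|\le2^{-20K}$ on $[1/2,1]$.

By the theorem of Korkine and Zolotareff (1873), a monic polynomial of degree $m$ has $L^1$ norm at least $4(\ell/4)^{m+1}$ on any interval of length $\ell$. Applied on $[0,1/4]$ to $y^K\Pi(y)$, whose degree is at most $2K$, this gives
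\[
\left|\int_0^1W\tilde\eta\,dy\right|\ge\frac\delta4\,256^{-K}\left(\frac34\right)^{20K}-2^{-20K}\big(2e^K+|\theta|\big).
\]
Because $(3/2)^{20}>256e$, the second term is at most half of the first once $L$, and hence $K$, is large. On the other hand, $W$ contains only powers $y^j$ with $j\ge K$, and the moduli of its coefficients add up to at most $2^{21K}$. So by (\ref{ymom}),
\[
\sup_{n\ge KL}|D_n-\theta|\ge\frac\delta8\left[2^{-29}(3/4)^{20}\right]^K.
\]
The lemma follows from $29\ln2+20\ln(4/3)<26$.
\end{proof}

\begin{theorem}\label{integer}
Let $w_n\ge\ln n$ be non-decreasing, with $\sum_n(w_n/n)^2=\infty$. If $P,Q\in\mathscr{P}_+$ satisfy $\Delta_n=\bigO(e^{-w_n})$, then the excess of $P$ over $Q$ exists and is an integer.
\end{theorem}
\begin{proof}
For $j\ge n$ we have $e^{-w_j}/j\le e^{-w_n/2}j^{-3/2}$. So by (\ref{Dn}), $\theta$ exists and $D_n-\theta=\bigO(e^{-w_n/2})$. Suppose that $\theta\notin\mathbb{Z}$. Lemma \ref{lower} then gives $w_{KL}\le53K$ for all large $L$ and all $K\ge N(1/(2L))+\ln L$.

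Put $K_j=N(2^{-j-1})+j$ and $n_j=2^jK_j$. For large $j$ and $n\ge n_j$, the choice $L=2^j$, $K=\lceil n2^{-j}\rceil$ is admissible and shows that $w_n\le106\,n2^{-j}$. Therefore
\[
\sum_{n_j\le n<n_{j+1}}(w_n/n)^2\le106^2\,4^{-j}n_{j+1}=\bigO\big(2^{-j}K_{j+1}\big).
\]
The right side is summable in $j$, because $\sum_{j\ge0}2^{-j}N(2^{-j})\le2\int_0^1N(x)dx=4$. This contradicts the assumption on $w_n$.
\end{proof}

\section{Constructed Examples.}

Say that a letter has {\it rate} $\lambda>0$ if its probability is $1-e^{-\lambda}$. With $g(u)=ue^{-u}$, its contribution to $t_n$ is
\begin{equation}\label{rate}
n(1-e^{-\lambda})e^{-n\lambda}=\int_n^{n+1}\frac nt\,g(t\lambda)\,dt.
\end{equation}
We also write $\varphi_\tau(x)=\frac{d}{dx}g(\tau x)=\tau(1-\tau x)e^{-\tau x}$ for $\tau>0$.

The first example moves one letter across an empty range of rates, and hides the move by displacing many letters on both sides of that range. Lemma \ref{smooth} solves a continuous version of this problem, and Lemma \ref{block} rounds the solution to whole letters. In both, $a$ and $b$ are given by (\ref{ab}).

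\begin{lemma}\label{smooth}
Let $0<2\beta/\pi<\omega<1$. There is a compact interval $I\subset(0,\infty)$ such that, for every $\Lambda\ge1$, some real $C^\infty$ function $h$ supported in $I$ satisfies
\begin{enumerate}
\item $h=1$ on $[a,b]$;
\item $\sup|h^{(r)}|\le C_r\Lambda^\omega$ for every $r\ge0$;
\item $\left|\int\varphi_\tau h\,dx\right|\le C(1+\tau)^2\Lambda^{\omega-1}$ for every $\tau>0$.
\end{enumerate}
The constants $C$ and $C_r$ do not depend on $\Lambda$ or $\tau$.
\end{lemma}
\begin{proof}
Choose $\beta_1\in(\beta,\pi\omega/2)$, and let $a_1<a$, $b_1>b$ and $J_1$ correspond to it as in (\ref{ab}). Choose $T>b_1$ with $2\beta_1/\pi+(a_1+b_1)/T\le\omega$, and let $E=[1/T,a_1]\cup[b_1,T]$. Let $\mathcal{A}$ be the real vector space of bounded holomorphic functions on $\HH$ that are real on $(0,\infty)$. Write $\|f\|$ and $\|f\|_E$ for the suprema of $|f|$ on $\HH$ and on $E$.

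On the domain $\Omega=\HH\setminus((0,a_1]\cup[b_1,\infty))$, the function
\[
Y(z)=\frac2\pi\re\arccos J_1(z)+\frac{\re(z+1/z)}{T},
\]
taken with the principal branch, is harmonic and non-negative. Its lower limit is at least $1$ at every boundary point outside $E\cup\{0,\infty\}$. The first term ensures this on the imaginary axis, and the second on the slits. Hence, for non-zero $f\in\mathcal{A}$, the subharmonic function
\[
\ln\frac{|f(z)|}{\|f\|_E}-Y(z)\ln\frac{\|f\|}{\|f\|_E}
\]
is bounded above, and its upper limit is at most $0$ at all boundary points except possibly $0$ and $\infty$. The maximum principle for subharmonic functions bounded above allows finitely many exceptional boundary points of $\Omega$ (Ransford, 1995, Theorem 3.6.9), so this function is at most $0$. Since $Y\le\omega$ on $(a_1,b_1)$, we have on that interval
\[
|f(x)|\le\|f\|_E^{1-\omega}\|f\|^\omega\le\Lambda^\omega\|f\|_E+\Lambda^{\omega-1}\|f\|.
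\]

Give $C(E)\times\mathcal{A}$ the norm $\Lambda^\omega\|f_1\|_E+\Lambda^{\omega-1}\|f_2\|$. On the subspace of pairs $(f|_E,f)$, the functional $\int_{a_1}^{b_1}(1+x)f(x)dx$ has norm at most $C'=(1+b_1)(b_1-a_1)$. By the Hahn--Banach and Riesz representation theorems, there is a signed measure $\sigma$ on $E$, of total variation at most $C'\Lambda^\omega$, such that
\[
\left|\int_{a_1}^{b_1}(1+x)f(x)\,dx-\int_Ef\,d\sigma\right|\le C'\Lambda^{\omega-1}\|f\|,\qquad f\in\mathcal{A}.
\]
Let $\mu(dx)=1[a_1<x<b_1]\,dx-(1+x)^{-1}\sigma(dx)$. The function $f(z)=\varphi_\tau(z)/(1+z)$ has $\|f\|\le\tau(1+\tau)$, and so
\begin{equation}\label{mu}
\left|\int\varphi_\tau\,d\mu\right|\le C'(1+\tau)^2\Lambda^{\omega-1}.
\end{equation}

It remains to smooth $\mu$. Let $\gamma=b_1/b=a/a_1>1$, and fix a $C^\infty$ function $\chi\ge0$ supported in $(1/\gamma,\gamma)$ with $\int\chi(u)\,du/u=1$. Put
\[
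h(x)=\int\chi(x/y)\,\frac{\mu(dy)}{y},\qquad I=[1/(\gamma T),\gamma T].
\]
For $x\in[a,b]$, only $y\in(a_1,b_1)$ contribute, which gives part 1. Part 2 holds because $\mu$ is carried by $[1/T,T]$ and has total variation $\bigO(\Lambda^\omega)$. Part 3 follows from (\ref{mu}) and the identity
\[
\int\varphi_\tau h\,dx=\int\chi(u)\left(\int\varphi_{\tau u}\,d\mu\right)\frac{du}{u}.\qedhere
\]
\end{proof}

\begin{lemma}\label{block}
Let $0<2\beta/\pi<\omega<1$ and $\alpha>0$. There is a compact interval $I$ with $[a,b]\subset I\subset(0,\infty)$ such that, for all sufficiently large $\Lambda$, there are finite sets $\mathcal{U},\mathcal{V}\subset I\setminus[a,b]$ for which
\begin{enumerate}
\item $\#\mathcal{U}=\#\mathcal{V}\le\Lambda^\omega$;
\item $\mathcal{U}$ has exactly one more point than $\mathcal{V}$ to the right of $b$;
\item $\left|\sum_{u\in\mathcal{U}}g(\tau u)-\sum_{v\in\mathcal{V}}g(\tau v)\right|\le\Lambda^{\omega-1}(1+\tau)^{-\alpha}$ for every $\tau>0$.
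\end{enumerate}
\end{lemma}
\begin{proof}
Choose $2\beta/\pi<\omega_0<\omega_1<\omega$. Take $I$ and $h$ from Lemma \ref{smooth} with exponent $\omega_0$, and put
\[
M=\Lambda^{\omega_1},\qquad S(x)=x+h(x)/M.
\]
For large $\Lambda$ we have $1/2\le S'\le2$, and each derivative of $S$ and of $S^{-1}$ is bounded uniformly in $\Lambda$. Since $S$ is the identity outside $I$, it maps $I$ onto itself. The sets
\[
\{x\in I;\ Mx\in\mathbb{Z}\}\qquad\text{and}\qquad\{x\in I;\ MS(x)\in\mathbb{Z}\}
\]
therefore have the same number $\bigO(M)$ of points. They coincide on $[a,b]$, where $MS(x)=Mx+1$. Delete their points in $[a,b]$, and call the results $\mathcal{U}$ and $\mathcal{V}$ respectively. Part 1 holds for large $\Lambda$. Part 2 follows from
\[
\xi(x):=\#\{u\in\mathcal{U};u>x\}-\#\{v\in\mathcal{V};v>x\}=\lfloor MS(x)\rfloor-\lfloor Mx\rfloor .
\]

With $B(x)=x-\lfloor x\rfloor-1/2$, we have $\xi(x)=h(x)+B(Mx)-B(MS(x))$. A change of variable in the last term shows that the difference in part 3 equals
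\[
\int_I\varphi_\tau\xi\,dx=\int_I\varphi_\tau h\,dx+\int_IF(x)B(Mx)\,dx,\qquad F=\varphi_\tau-(\varphi_\tau\circ S^{-1})\,(S^{-1})'.
\]
Let $c=(\min I)/2$. The first integral on the right is $\bigO((1+\tau)^2\Lambda^{\omega_0-1})$ by part 3 of Lemma \ref{smooth}, and it is $\bigO(e^{-c\tau}\Lambda^{\omega_0})$ by part 2. The geometric mean of these bounds, with weight $\omega_1-\omega_0$ on the second, is $\bigO(\Lambda^{\omega_1-1}(1+\tau)^{-\alpha})$.

The function $F$ is smooth and vanishes outside $I$, and each of its derivatives is $\bigO(e^{-c\tau})$ uniformly in $\Lambda$. Since $B$ has bounded periodic antiderivatives of all orders, $r$ integrations by parts bound the second integral by $\bigO(M^{-r}e^{-c\tau})$. Fix $r\ge1/\omega_1$. The total is then $\bigO(\Lambda^{\omega_1-1}(1+\tau)^{-\alpha})$, and part 3 follows for large $\Lambda$ because $\omega_1<\omega$.
\end{proof}

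\begin{example}\label{ex1}
Let $0<\rho\le1$, and let $\{\alpha_j\}$, $\{\beta_j\}$ and $\{\varepsilon_n\}$ be positive sequences such that, for every $j\ge1$,
\[
\beta_j<\frac{\pi\rho}{2(\alpha_j+\rho)}\qquad\text{and}\qquad\inf_nn^{\alpha_j}\varepsilon_n>0.
\]
We construct $P$ and $Q$ in Domain 2, both with tail index $\bigO(n^\rho)$, such that
\begin{equation}\label{goal}
\Delta_n=\bigO(\varepsilon_n)\qquad\text{and}\qquad d(P,Q)\ge\liminf_{j\to\infty}R(\beta_j).
\end{equation}

Choose $\omega_j$ strictly between $2\beta_j/\pi$ and $\rho/(\alpha_j+\rho)$, and put $\delta_j=\rho-\omega_j(\alpha_j+\rho)\in(0,\rho)$. Let $[a_j,b_j]\subset I_j$ be the intervals of Lemma \ref{block} for $(\beta_j,\omega_j,\alpha_j)$. We use that lemma with $\Lambda_j=x_j^{-(\alpha_j+\rho)}$, so that
\[
\Lambda_j^{\omega_j}=x_j^{\delta_j-\rho},\qquad\Lambda_j^{\omega_j-1}=x_j^{\alpha_j+\delta_j}.
\]
The scales $x_1,x_2,\ldots$ are chosen in turn, each so small that the lemma supplies sets $\mathcal{U}_j$ and $\mathcal{V}_j$, that $x_jI_j$ lies strictly to the left of $x_{j-1}I_{j-1}$ when $j\ge2$, and that
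\begin{equation}\label{small}
x_j^{\delta_j}(\max I_j)^\rho\le2^{-j-2},\qquad x_j^{\delta_j}\le2^{-j}\inf_nn^{\alpha_j}\varepsilon_n,\qquad x_jb_j\le2^{-R(\beta_j)^2}.
\end{equation}
Call $(x_ja_j,x_jb_j)$ the $j$th gap. The letters are of three kinds.
\begin{enumerate}
\item {\it Blocks.} For odd $j$, $P$ receives letters with the rates $x_j\mathcal{U}_j$, and $Q$ receives letters with the rates $x_j\mathcal{V}_j$. For even $j$ the two sets are exchanged.
\item {\it Common letters.} Fix $l_0\ge1$ with $\sum_{l\ge l_0}l2^{-l\rho}\le1/4$. For each $l\ge l_0$, both distributions receive $l$ letters of rate $2^{-l}$, except that a rate lying in a gap is lowered to the left end of that gap.
\item {\it A leading letter.} Each distribution receives one letter that carries its remaining probability.
\end{enumerate}

By the first condition in (\ref{small}), the sum of $\lambda^\rho$ over the rates of the first two kinds is at most $1/2$ for each distribution. These letters thus have total probability at most $1/2$, and each leading letter has probability in $[1/2,1)$. A letter of rate $\lambda$ contributes at most $g(n\lambda)\le(n\lambda)^\rho$ to $t_n$, so both tail indices are $\bigO(n^\rho)$.

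If $2^{-l}$ lies in the $j$th gap, the third condition in (\ref{small}) gives $R(\beta_j)\le\sqrt l$. So in every case the $l$th group of common letters has its rate in $[2^{-l}/\sqrt l,\,2^{-l}]$. For $2^{l-1}<n\le2^l$, this group contributes at least $\sqrt l/(4e)$ to $t_n$. Both distributions are therefore in Domain 2.

In $\Delta_n$ the common letters cancel, and the leading letters contribute $\bigO(n2^{-n})=\bigO(\varepsilon_n)$. By (\ref{rate}), part 3 of Lemma \ref{block} and the second condition in (\ref{small}), the contribution of the $j$th block has modulus at most
\[
x_j^{\alpha_j+\delta_j}(1+nx_j)^{-\alpha_j}\le x_j^{\delta_j}n^{-\alpha_j}\le2^{-j}\varepsilon_n.
\]
Hence $\Delta_n=\bigO(\varepsilon_n)$.

Finally let $j$ be large and odd. No letter has its rate in the $j$th gap. Every other block lies on one side of this gap and gives equally many letters to $P$ and $Q$. So $P$ has exactly one more letter than $Q$ above the gap. If $P$ has $k$ such letters, then, since $x_jb_j\to0$,
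\[
\frac{p_k}{q_k}\ge\frac{1-e^{-x_jb_j}}{1-e^{-x_ja_j}}=(1-o(1))R(\beta_j).
\]
Here $k\to\infty$ with $j$, and $p_{k+s}\ge p_k$ for $s\le0$. This gives $d_s(P,Q)\ge\liminf_jR(\beta_j)$ for $s\le0$. The even gaps give the same bound for $q_k/p_k$, which covers $s\ge0$. This proves (\ref{goal}).
\end{example}

\begin{theorem}\label{sharp}
Let $0<\rho\le1$. In each of the following statements, $P$ and $Q$ can be taken in Domain 2, with both tail indices $\bigO(n^\rho)$.
\begin{enumerate}
\item For every $\alpha>0$ there are $P,Q\in\mathscr{P}_+$ with $\Delta_n=\bigO(n^{-\alpha})$ and $d(P,Q)=\kappa(\alpha,\rho)$.
\item If $\varepsilon_n>0$ and $n^\alpha\varepsilon_n\to\infty$ for every $\alpha>0$, then there are $P,Q\in\mathscr{P}_+$ with $\Delta_n=\bigO(\varepsilon_n)$ and $d(P,Q)=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
For part 1, use Example \ref{ex1} with $\alpha_j=\alpha$, $\varepsilon_n=n^{-\alpha}$ and $\beta_j\uparrow\pi\rho/(2(\alpha+\rho))$. Then $d(P,Q)\ge\kappa(\alpha,\rho)$ by (\ref{kappa}), and Theorem \ref{upper} gives equality. For part 2, take $\alpha_j=1/j$, which allows $\beta_j\to\pi/2$.
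\end{proof}

The second example interlaces two tails so evenly that they differ by a fraction of a letter while their indices are extremely close.

\begin{example}\label{ex2}
Let $w_n\ge\ln n$ be non-decreasing with $\sum_n(w_n/n)^2<\infty$, and let $0<\theta<1$. We construct $P,Q\in\mathscr{P}_+$ with excess $\theta$ and $\Delta_n=\bigO(e^{-w_n})$.

For $j\ge0$ let $c_j=\max\{0,\sup_n(w_n-n2^{-j})\}$. If $2^{i-1}\le n<2^i$, then $w_n-n2^{-j}$ is at most $w_{2^i}$, and it is positive only if $2^{-j}<2^{1-i}w_{2^i}$. Hence $c_j\le\sum_{i\ge1}w_{2^i}1[2^{-j}<2^{1-i}w_{2^i}]$, and
\[
\sum_{j\ge0}2^{-j}c_j\le4\sum_{i\ge1}2^{-i}w_{2^i}^2\le16\sum_n(w_n/n)^2<\infty .
\]
In particular every $c_j$ is finite, so $w_n=o(n)$. The numbers $A_j=1+3c_{j+4}$ satisfy
\begin{equation}\label{Aj}
\sum_{j\ge0}2^{-j}A_j<\infty,\qquad A_j+n2^{-j-2}\ge3w_n\quad\text{for all $j$ and $n$}.
\end{equation}
Define
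\[
U(z)=\sum_{j\ge0}\frac{A_j}{1+4^jz^2}.
\]
This function is holomorphic on $\HH$, and $\im U\le0$ for $0\le\arg z\le\pi/4$. On $(0,\infty)$ it decreases strictly from $\infty$ to $0$, and its integral is $(\pi/2)\sum_j2^{-j}A_j<\infty$. Consider the rates
\[
\lambda_k=U^{-1}(k-\theta),\qquad\lambda_k'=U^{-1}(k),\qquad k\ge1.
\]
Both sequences are summable, since $\sum_k\lambda_k'\le\int_0^\infty U\,dx$ and $\lambda_{k+1}\le\lambda_k'$. Counting the rates above $x$ gives
\[
D_n^*:=\sum_k\big(e^{-n\lambda_k'}-e^{-n\lambda_k}\big)=\int_0^\infty ne^{-nx}\big(\lfloor U(x)+\theta\rfloor-\lfloor U(x)\rfloor\big)\,dx .
\]

The function $u\mapsto\lfloor u+\theta\rfloor-\lfloor u\rfloor$ is the $1$-periodic indicator of an interval of length $\theta$. Its Fourier series has constant term $\theta$ and coefficients of modulus at most $1$, and converges boundedly to it off a countable set. Thus
\[
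|D_n^*-\theta|\le2n\sum_{l\ge1}\left|\int_0^\infty e^{-nx-2\pi ilU(x)}\,dx\right|.
\]
Since $|e^{-2\pi ilU}|\le1$ in the sector $0\le\arg z\le\pi/4$, each path of integration may be turned to the ray $\arg z=\pi/4$. Summing over $l$ then gives
\[
|D_n^*-\theta|\le2n\int_0^\infty\frac{e^{-nr/\sqrt2}}{e^{2\pi V(r)}-1}\,dr,\qquad V(r)=-\im U(re^{i\pi/4})=\sum_{j\ge0}\frac{A_j4^jr^2}{1+16^jr^4}.
\]
If $2^{-j-1}<r\le2^{-j}$, then $2\pi V(r)\ge(8\pi/17)A_j\ge A_j\ge1$, and by (\ref{Aj}) the integrand is at most $2e^{-3w_n}$. If $r>1$, then $V(r)\ge1/(2r^2)$, and the integrand is at most $r^2e^{-nr/\sqrt2}$. As $w_n=o(n)$, it follows that $D_n^*-\theta=\bigO(ne^{-3w_n})$.

Choose $k_0$ with $\sum_{k>k_0}\lambda_k<1$. Give $P$ the rates $\lambda_k$ and $Q$ the rates $\lambda_k'$ for $k>k_0$, and complete each with one letter that carries the remaining probability. Then $D_n-D_n^*$ is exponentially small, so $D_n-\theta=\bigO(ne^{-3w_n})$ as well. Since $w_n\ge\ln n$, the excess is $\theta$, and
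\[
\Delta_n=n(D_{n+1}-D_n)=\bigO(n^2e^{-3w_n})=\bigO(e^{-w_n}).
\]
\end{example}

Theorem \ref{integer} and Example \ref{ex2} together prove the following criterion.

\begin{theorem}\label{criterion}
Let $w_n\ge\ln n$ be non-decreasing. Every pair $P,Q\in\mathscr{P}_+$ with $\Delta_n=\bigO(e^{-w_n})$ has an integer excess if and only if
\[
\sum_{n\ge1}(w_n/n)^2=\infty.
\]
When the series converges, every number in $(0,1)$ is the excess of such a pair.
\end{theorem}

For example, an error of order $\exp(-\sqrt n/(\ln n)^{c})$ forces an integer excess when $c\le1/2$, and does not when $c>1/2$.

\section{A Statistical Implication.}

A sample of size $n$ yields an unbiased estimator of $t_v$ for each $v<n$ (Zhang and Zhou, 2010), and Zhang (2018) proposed the estimated trajectory as a source of information about the tail. The results above say what a good fit to that trajectory can certify, even with sampling error set aside.

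Suppose that a model $Q\in\mathscr{P}_+$ reproduces the index of the true distribution $P\in\mathscr{P}_+$ up to $\bigO(v^{-\alpha})$, where $\alpha>0$. After a shift of ranks, its small probabilities are then asymptotically correct within the factor $\kappa(\alpha,1)$, and nothing better can be promised without further assumptions. If the model belongs to Domain 1, the same fit makes them asymptotically exact. In Domain 2 there is no such guarantee: a fit to $\bigO(v^{-2})$ may leave infinitely many probabilities wrong by a factor tending to $3$. These are statements about what the index conveys at a given accuracy. They do not assert that samples from $P$ and $Q$ cannot be told apart by other statistics.

\end{document}
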